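# The Price of Static Linear Feedback in Minimax Control of Positive RC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static linear feedback is known to be minimax optimal for a class of positive systems with linear cost and constraints $|u|\le Ex$, $|w|\le Gx$, where $E,G\ge0$. We determine how much is lost in a DC network when the bounds involve voltage differences instead. The controller and the disturbance may change each line conductance by fixed fractions $\alpha$ and $\beta$, with $\alpha+\beta<1$. The cost is the integrated voltage of one bus after a unit charge is placed on it. We compare the minimax value with its counterpart for static linear gains, in the worst case over networks with $n$ buses and arbitrary resistances and capacitances. If $\alpha>\beta$, the value is smaller by a factor $\exp(\tilde\Theta(\sqrt n))$. If $\alpha<\beta$, it is larger by a factor $\tilde\Theta(n)$. If $\alpha=\beta$, the two agree. Here $\tilde\Theta$ hides powers of $\log n$ and constants depending on $\alpha,\beta$.

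## I. Introduction

### A. Motivation

Positive systems with linear cost are among the few models whose Bellman equation can be solved explicitly. Building on [2], Gurpegui, Tegling and Rantzer [1] solved a minimax problem with the homogeneous constraints $|u|\le Ex$ and $|w|\le Gx$. Both optimizers in their Bellman equation are static linear gains, and no nonlinear controller does better. The theory now covers continuous time [3] and other constraints and cones [4]–[6]. Under capacity constraints, it provides suboptimal controllers with performance bounds [7].

The theorem in [1] assumes $E,G\ge0$. The DC power network used there as an illustration shows why one would like to remove this assumption. A line whose conductance $g$ is off by a fraction $\beta$ carries an extra current of at most $\beta g|V_i-V_j|$. This bound is homogeneous and sparse, and it preserves positivity. However, it has the form $|Gx|$, where $G$ has entries of both signs. The same is true of adjustable resistors used as actuators. We ask whether static linear gains remain optimal in this setting, at least within a moderate factor.

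For general positive systems, time variation can destroy stability even if every constant parameter value is stable [8]. In an RC network this cannot happen, because the stored energy decreases. Moreover, the charge evolves as a random walk with a fixed reversing measure, and such walks tolerate time-varying conductances in several respects. Gaussian heat kernel bounds survive [9], and so do bounds on the maximal hitting time [10]. The counterexamples in [9], [11] use a changing reversing measure, and [11, Sec. 7] notes that the fixed-measure case is open on general graphs.

We show that static linear gains can nevertheless be very far from optimal, and we find the order of the gap for each player. To our knowledge, neither order has been determined before. The exponents do not depend on the tolerances. For instance, with no disturbance and one percent of control authority, the largest gap is already $\exp(n^{1/2+o(1)})$.

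### B. Problem Setup

A *network* is a connected graph whose nodes are the buses $1,\dots,n$ and the ground $0$, where $V_0=0$. Line $e$ has nominal conductance $g_e>0$, bus $i$ has capacitance $C_i>0$, and one bus $o$ is distinguished. Let $D$ be the incidence matrix without the ground row, and put $Y=\operatorname{diag}(g_e)$, $C=\operatorname{diag}(C_i)$ and $\mathcal L=DYD^\top$. We study

$$
\begin{aligned}
J^*=\inf_\mu\sup_w\ &\int_0^\infty V_o(t)\,dt\\
\text{subject to }\ &C\dot V=-\mathcal LV+Du+Dw,\\
&u(t)=\mu(t,V(t)),\quad CV(0)=e_o,\\
&|u|\le|EV|,\quad |w|\le|GV|,
\end{aligned}\tag{1}
$$

with $E=\alpha YD^\top$ and $G=\beta YD^\top$. Policies $\mu$ are measurable in $t$ and locally Lipschitz in $V$. Disturbances $w$ are measurable.

Let $J_{\rm lin}$ be the value of (1) when both players are restricted to static linear gains that satisfy their constraints for all $V\ge0$.

An *$\varepsilon$-schedule* is a measurable choice of conductances with $|g_e(t)-g_e|\le\varepsilon g_e$. Writing $Y(t)=\operatorname{diag}(g_e(t))$, its cost is $J=\int_0^\infty V_o\,dt$, where

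$$
C\dot V=-DY(t)D^\top V,\qquad CV(0)=e_o. \tag{2}
$$

### C. Notation

Absolute values and inequalities are elementwise, and $e_o$ is a coordinate vector. For functions on the nodes, put

$$\mathcal E(f,f')=\sum_{e=\{i,j\}}g_e(f_i-f_j)(f'_i-f'_j),\qquad \mathcal E(f)=\mathcal E(f,f).$$

We write $\mathcal E_t$ when $g_e(t)$ replaces $g_e$. The nominal effective resistance $R(x,S)$ is the maximum of $f_x^2/\mathcal E(f)$ over nonzero $f$ vanishing on $S$. We abbreviate $R=R(o,0)$.

We use the following standard facts [12, Ch. 2]. The resistance $R(x,S)$ is nonincreasing in $S$ and in each conductance, and

$$R(x,S)\le R(x,y)+R(y,S),\qquad \frac1{R(x,S)}\le\sum_{y\in S}\frac1{R(x,y)}.$$

The potential $H_S(x,y)$ at $y$ of a unit current from $x$ to a grounded set $S$ satisfies

$$
H_S(x,y)=H_S(y,x)=\mathbb P_x(\text{hit $y$ before $S$})\,R(y,S). \tag{3}
$$

The probability refers to the walk that chooses lines in proportion to their nominal conductances.

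## II. Main Result

The following theorem gives the size of the gap between $J^*$ and $J_{\rm lin}$.

**Theorem 1.** *Let $\alpha,\beta\ge0$ and $\alpha+\beta<1$. Then $J_{\rm lin}=R/(1+\alpha-\beta)$. There are $c_1,c_2>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all sufficiently large $n$. The suprema are over all networks with at most $n$ buses.*

*(i) If $\alpha>\beta$, then*
$$\exp\!\Big(\frac{c_1\sqrt n}{\log^{3/2}n}\Big)\le\sup\frac{J_{\rm lin}}{J^*}\le\exp\big(c_2\sqrt n\log n\big).$$

*(ii) If $\alpha<\beta$, then*
$$\frac{c_1n}{\log^3n}\le\sup\frac{J^*}{J_{\rm lin}}\le c_2\,n\log n.$$

*(iii) If $\alpha=\beta$, then $J^*=J_{\rm lin}$ for every network.*

**Remark 1.** In the notation of [1], Euler discretization of (1) gives $A=I-hC^{-1}\mathcal L$, $B=F=hC^{-1}D$, $s=he_o$ and $r=\gamma=0$. For small $h$, we have $A\ge|B||E|+|F||G|$, and the cost condition of [1] is trivially met. Thus only the sign condition on $E$ and $G$ has been given up.

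**Remark 2.** Our examples use schedules with finitely many switches, whose Euler costs converge as $h\to0$. The lower bound in (ii), and that in (i) with $\beta=0$, therefore also hold in discrete time, for a step size depending on the network. In the latter case the policy can be made time-invariant, as in [1], because $V^\top CV$ decreases strictly and serves as a clock.

**Remark 3.** The examples need widely spread capacitances. If all capacitances are equal, the proofs of Lemmas 6 and 7 involve a single phase. They then give the upper bounds $O(\log n)$ in (ii) and, taking $r=R/Q$, $n^{O(1)}$ in (i).

*Proof of Theorem 1.* Row $e=\{i,j\}$ of an admissible static gain vanishes on $\{V\ge0:V_i=V_j\}$. This set spans a hyperplane, so the row acts as a multiple of $V_i-V_j$. Static gains are therefore constant changes of conductance, and their cost is the resulting effective resistance. By monotonicity, $J_{\rm lin}=R/(1+\alpha-\beta)$.

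Every trajectory of (1) solves (2) for some $(\alpha+\beta)$-schedule. Lemmas 6 and 7 in the Appendix then give both upper bounds. Also, $\frac{d}{dt}V^\top CV=-2\mathcal E_t(V)$, so on a fixed network all trajectories decay at a uniform exponential rate.

Now fix an $|\alpha-\beta|$-schedule, with trajectory $\hat V$ and cost $J$. If $\beta\ge\alpha$, then against any $\mu$ the disturbance

$$w=-\mu(t,\hat V)-(Y(t)-Y)D^\top\hat V$$

is admissible and produces $\hat V$. Hence $J^*\ge J$.

If $\alpha\ge\beta$, put $\xi=V-\hat V$ and, for $\eta>0$, use the admissible policy

$$\mu(t,V)=-(Y(t)-Y)D^\top V-\beta\,|YD^\top V|\circ\operatorname{sat}(D^\top\xi/\eta).$$

Here $\circ$ is the elementwise product and $\operatorname{sat}$ clips to $[-1,1]$. Since $|z|-z\operatorname{sat}(z/\eta)\le\eta$, every admissible $w$ gives

$$\tfrac12\tfrac d{dt}\,\xi^\top C\xi\le-\mathcal E_t(\xi)+\eta\beta\|YD^\top V\|_1.$$

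As $\xi(0)=0$ and $V$ decays exponentially, $\int_0^\infty|\xi_o|\,dt=O(\sqrt\eta)$ uniformly in $w$. Letting $\eta\to0$ yields $J^*\le J$.

For $\alpha=\beta$, these two inequalities prove (iii). Otherwise set $\varepsilon=|\alpha-\beta|$. Lemma 5 turns the staged networks of Section III into $\varepsilon$-schedules with nearly the same cost. The lower bound in (i) follows from Lemma 3 with $t=c\sqrt n/\log^{3/2}n$, and that in (ii) from Lemma 4 with $k=\lfloor cn/\log^3n\rfloor$, for a small $c>0$. ∎

## III. Example: Valves in a DC Network

Fix $\varepsilon\in(0,1)$. We build a subnetwork that moves charge across a large resistance while its entry stays at a very low voltage. It is convenient to let the conductances depend on how far the charge has advanced. Lemma 5 replaces this dependence by a fixed schedule.

A *staged network* is a connected resistor network with totally ordered nodes. The lowest node $a$ is its *entry* and the highest node $b$ is its *exit*. For each node $j\ne b$, it has conductances $g^j_e$ with $|g_e^j-g_e|\le\varepsilon g_e$.

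The *staged walk* starts at $a$ and stops at $b$. At each step it chooses an incident line with probability proportional to $g^j_e$, where $j$ is the highest node visited so far. A step from $x$ adds $1/\sum_{e\ni x}g_e^j$ to the *local time* at $x$.

The *cost* of the staged network is the expected local time at $a$. Its *resistance* is the nominal $R(a,b)$, and its *size* is the number of nodes other than $b$. It is a *$\theta$-valve* if its cost is at most $\theta$ times its resistance. A single nominal line is a $1$-valve, and any valve can be scaled to any resistance.

We assemble larger networks from lines and copies of valves, joined only at their terminals. The nodes that are not interior to a copy are called *junctions*. Each junction $x$ is the entry of at most one copy. In the order, the interior nodes of that copy come directly after $x$, in their own order, and its exit comes later. The *block* of $x$ consists of $x$ and these interior nodes.

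A block is *active* while it contains the highest visited node. During that time its copy uses its own staged conductances. All other conductances are constant, and nominal unless we say otherwise.

A block can become active only by an arrival at $x$. Given that it does, let $\phi_y$ be the expected local time at $y$ while it is active. We use two rules.

**(P1)** *If $x$ is the entry of a $\theta$-valve of resistance $\rho$, then $\phi_x\le\theta\rho$.*

Indeed, an excursion from $x$ outside the copy either ends the block or returns with the highest node unchanged. Deleting these excursions leaves the staged walk of the copy, possibly stopped early. The expected local time at $x$ is unchanged if we count only steps into the copy, each weighted by the inverse of the copy's total conductance at $x$.

**(P2)** *Outside the copy, $\phi$ is the potential obtained by holding $x$ at $\phi_x$ and grounding all nodes above the block. The probability that the block ends along a line outside the copy is the current in that line. If $x$ has no copy and all conductances are nominal, then $\phi=H_S(x,\cdot)$, where $S$ is the set of higher nodes.*

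Indeed, the expected number of steps from $y$ along a line of constant conductance $g$ is $g\phi_y$. At each node below $x$, arrivals equal departures, which is Kirchhoff's current law. If there is no copy, the net flow out of $x$ is one.

The first construction compounds a small bias over many levels, an idea familiar from the sensitivity of mixing times [13].

**Lemma 2.** *A $\theta$-valve exists for every $\theta>0$.*

*Proof.* Take a $\theta$-valve with $\theta\le1$ and resistance one. Join $a$ to $b$ by two arms, each made of a unit line followed by $m$ copies of the valve. The total resistance is $(m+1)/2$. Let $x_i$ and $y_i$ be the entries of the $i$th copies in the two arms, and order the junctions as

$$a,\ x_1,\ y_1,\ \dots,\ x_m,\ y_m,\ b.$$

While a copy is active, multiply the conductances between $a$ and its entry by $1-\varepsilon$, and those of the other arm by $1+\varepsilon$.

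For the block of $x_i$ or $y_i$, the resistance from the entry back to $a$ is $i/(1-\varepsilon)$. The resistance from $a$ to the first higher junction of the other arm is $i/(1+\varepsilon)$ or $(i+1)/(1+\varepsilon)$. These two resistances form a voltage divider, so (P1) and (P2) give

$$\phi_a\le\theta\,\frac{1-\varepsilon}2\Big(1+\frac1i\Big).$$

The current through the divider is at most $1/i$. Both blocks with index $i$ become active only if the block of $x_i$ ends at $y_i$, which therefore has probability at most $1/i$. The block of $a$ contributes $1/2$. Hence the cost is at most

$$\frac12+\theta\,\frac{1-\varepsilon}2\sum_{i=1}^m\Big(1+\frac1i\Big)^2.$$

Divided by the resistance, this tends to $(1-\varepsilon)\theta$ as $m\to\infty$. The infimum of the attainable $\theta$ is thus zero. ∎

Moderately good valves can be combined into much better ones. The layout below has length $k$ and width $k$, like the reliable relay circuits of Moore and Shannon [14].

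**Lemma 3.** *As $t\to\infty$, there are $e^{-t}$-valves of size $O(t^2\log^3t)$, with a constant depending on $\varepsilon$.*

*Proof.* Fix $k\ge2$ and a $\theta$-valve with $\theta=1/(4k)$. Form a path $a=y_1,y_2,\dots,y_{k+1}$ of unit lines. For each $i\le k$, join $y_i$ to $b$ by a chain of $k$ copies with resistances $2,4,\dots,2^k$. Order the nodes as $y_1$, the rest of its chain, $y_2$, the rest of its chain, and so on, ending with $y_{k+1},b$. Shorting the path shows that the total resistance $\rho$ is at least $2^k/k$.

Consider the block of the $j$th copy in chain $i$. We claim that $\phi_{y_i}\le2\theta$. For $j=1$ this is (P1). For $j\ge2$, the entry has potential at most $2^j\theta$ and is separated from $y_i$ by a resistance of at least $2^{j-1}$. At most $2\theta$ units of current therefore reach $y_i$. The current from $y_i$ to the grounded node $y_{i+1}$ equals $\phi_{y_i}$, which proves the claim.

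By (P2), $\phi_a\le\phi_{y_i}$, and the block ends at $y_{i+1}$ with probability $\phi_{y_i}$. Now sum over $j$. Given that $y_i$ is reached, chain $i$ contributes at most $1/2$ to the cost, and $y_{i+1}$ is reached with probability at most $1/2$.

The block of $y_{k+1}$ thus becomes active with probability at most $2^{-k}$. By (3), it then contributes at most $\rho$. The total cost is at most

$$1+2^{-k}\rho\le(k+1)2^{-k}\rho.$$

Let $\sigma(t)$ be the least size of an $e^{-t}$-valve. It is nondecreasing, and finite by Lemma 2. The construction uses $k^2$ copies and one further node, so $k=\lceil2t\rceil$ gives

$$\sigma(t)\le5t^2\,\sigma(\log 9t)$$

for large $t$. Induction yields $\sigma(t)=O(t^3)$. Substituting this into the right-hand side completes the proof. ∎

The disturbance uses valves for the opposite purpose, to return the same charge to the entry many times.

**Lemma 4.** *For $k\ge10$, there is a staged network of size $O(k\log^3k)$, with a constant depending on $\varepsilon$, whose resistance is at most $2$ and whose cost is at least $k/8$.*

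*Proof.* Order the junctions as $a,x_1,y_1,\dots,x_k,y_k,x_{k+1}=b$. Join $a$ to $x_1$ by a unit line. For each $i\le k$, add

- a line of resistance $1/k$ from $x_i$ to $x_{i+1}$;
- a $k^{-6}$-valve of resistance $k^3$ from $x_i$ to $y_i$;
- a line of resistance $k^3$ from $y_i$ to $a$.

The resistance is at most $2$, and Lemma 3 gives the size.

The block of $a$ ends at $x_1$ except with probability at most $k^{-2}$. In the block of $x_i$, we have $\phi_{x_i}\le k^{-3}$. The lines at $x_i$ outside the valve have total conductance at most $2k$. So this block ends at $y_i$ except with probability at most $2k^{-2}$.

In the block of $y_i$, we have $\phi_a=H_S(y_i,a)$, with $1/2\le R(a,S)\le2$. The walk from $y_i$ reaches $a$ before $x_i$ with probability $1/2$, so (3) gives $1/4\le\phi_a\le2$. The total current from $a$ to the nodes $y_j$ with $j>i$ is at most $2k^{-2}$. Except with this probability, the block ends at $x_{i+1}$.

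All blocks therefore become active with probability at least $1-5/k\ge1/2$. In particular, the block of each $y_i$ contributes at least $1/8$ to the cost. ∎

## IV. Conclusions

The sign condition on the constraint matrices in [1] cannot be removed, even approximately and even for passive networks with small tolerances. For problem (1), the worst-case gap to static linear gains is $\exp(\tilde\Theta(\sqrt n))$ when the controller has the larger authority, and $\tilde\Theta(n)$ when the disturbance has.

We have not determined the logarithmic factors or the dependence of the constants on $|\alpha-\beta|$. Our upper bounds also assume that the cost is measured at the bus where the charge is placed.

## V. Appendix

### A. The Charge as a Random Walk

Throughout, $\varepsilon\in(0,1)$, the network has at most $n$ buses with $n\ge2$, and

$$\kappa=1-\varepsilon,\qquad N=n(4n^2)^{2/\kappa}.$$

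Given an $\varepsilon$-schedule, let $X_t$ jump from a bus $i$ along an incident line $e$ at rate $g_e(t)/C_i$, and be absorbed at the ground. If $X_0=o$, the solution of (2) is $V_i(t)=\mathbb P(X_t=i)/C_i$. The *local time* at $o$ is the time spent there divided by $C_o$. Its expectation is $J$.

More generally, start the walk at $v$ and absorb it on a set $S$, with $V=0$ on $S$. For any function $f$ on the nodes,

$$
\frac d{dt}\mathbb Ef(X_t)=-\mathcal E_t(V,f),\qquad\int_0^\infty\mathcal E_t(V)\,dt\le\frac1{2C_v}. \tag{4}
$$

The second relation is the energy balance. Since $\kappa\mathcal E\le\mathcal E_t\le2\mathcal E$, the Cauchy–Schwarz inequality gives

$$
\mathbb Ef(X_\tau)\le f_v+\sqrt{\tau\mathcal E(f)/C_v}. \tag{5}
$$

The next lemma uses long holding times to synchronize the walk with a fixed schedule. A similar device appears in [15].

**Lemma 5.** *For every staged network, taking $o=a$ and ground $b$, there are capacitances and $\varepsilon$-schedules with finitely many switches whose costs approach the staged cost.*

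*Proof.* Number the nodes other than $b$ in increasing order, and put $C_j=\Lambda^{2j}$. Use $g^j$ on the interval $[\Lambda^{2j-1},\Lambda^{2j+1})$, extending the first interval to $0$ and the last to $\infty$.

Generate the holding times from independent standard exponentials $\zeta_1,\zeta_2,\dots$, and select lines using independent uniform variables. If the $l$th holding time is spent at $j$, it lies between two fixed positive multiples of $\Lambda^{2j}\zeta_l$.

Fix $m$. With probability tending to one as $\Lambda\to\infty$, all of $\zeta_1,\dots,\zeta_m$ lie in $[\Lambda^{-1/2},\Lambda^{1/2}]$. For large $\Lambda$, each of the first $m$ jumps then occurs in the interval belonging to the highest node visited so far. These jumps agree with those of the staged walk driven by the same uniform variables.

Jumps from $o$ have intensity $V_o(t)\sum_{e\ni o}g_e(t)$. Hence $J$ is the expected sum of $1/\sum_{e\ni o}g_e(t)$ over these jumps. The summands are bounded. Each incident line is chosen with probability bounded away from zero, so the number of jumps has a geometric tail, uniformly in $\Lambda$. The costs therefore converge. ∎

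### B. Bounds for All Schedules

For a bus $v$, let $S_v$ consist of the absorbing nodes and the buses with capacitance larger than $C_v$. A *phase* starting at $v$ lasts until the walk hits $S_v$. Unless the walk is absorbed, the next phase starts at the node hit. The first phase starts at $o$, and each bus starts at most one phase.

Estimates for a phase are conditional on the past, with time measured from its start. By Proposition 8 below,

$$
\mathbb P(\text{the phase lasts longer than }\tau_v)\le\frac1{4n},\qquad\tau_v:=NC_vR(v,S_v). \tag{6}
$$

**Lemma 6.** *Every $\varepsilon$-schedule satisfies $J\le cRn\log n$, where $c$ depends only on $\varepsilon$.*

*Proof.* Place Poisson marks at rate $\nu=\kappa/(2R)$ per unit of local time at $o$. Their total number $K$ satisfies $\mathbb EK=\nu J$. Put $Z_x=R+R(o,x)$. We show that a phase with many marks is likely to decrease $Z$.

Consider a phase starting at $v$. For $i\notin S_v$, let $C_iV_i^k(t)$ be the probability that the phase is still running, the walk is at $i$, and at least $k$ marks have occurred in the phase. For $k\ge1$, $V^k$ is the response from zero initial charge to a current $I_k$ injected at $o$, where $0\le I_k\le\nu V_o^{k-1}$.

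Let $W_k=\int_0^\infty\mathcal E_t(V^k)\,dt$, and let $\|\cdot\|$ be the $L_2$ norm in time. The definition of $R$ gives $\|V_o^k\|^2\le RW_k/\kappa$. For $k\ge1$, the energy balance gives $W_k\le\|I_k\|\|V_o^k\|$. Consequently,

$$
W_k\le\frac R\kappa\|I_k\|^2\le\frac{W_{k-1}}4\le\frac{4^{-k}}{2C_v}, \tag{7}
$$

where the last step follows by induction from (4).

Fix $y\in S_v$. Let $\psi$ be the nominal potential with $\psi_o=0$ and $\psi_y=R(o,y)$ that is harmonic at all other nodes. Set $f=(R+\psi)/Z_y$. Then $f\ge0$, $f_y=1$ and $\mathcal E(f)+f_o^2/R=1/Z_y$. By Cauchy–Schwarz,

$$f_x\le f_o+\sqrt{R(o,x)\mathcal E(f)}\le\sqrt{Z_x/Z_y}.$$

Also, $R(v,S_v)\le R(v,0)\le Z_v$, so $\tau_v\le NC_vZ_v$.

Let $P_{k,y}$ be the probability that the phase ends at $y$ by time $\tau_v$ with at least $k$ marks. For $k\ge1$, the first identity in (4) applies to $V^k$ with the added source term $f_oI_k$. Together with (7), it yields

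$$
P_{k,y}\le f_o\sqrt{\tau_v}\,\|I_k\|+\sqrt{2\tau_v\mathcal E(f)W_k}\le2^{1-k}\sqrt{NZ_v/Z_y}. \tag{8}
$$

By (5), the final bound also holds for $k=0$.

Put $M=8n^2\sqrt N$. Call the phase *bad* if it lasts longer than $\tau_v$, or if its endpoint $y$ and its number of marks $k$ satisfy $2^k\sqrt{Z_y/Z_v}\ge M$. For each of the at most $n$ endpoints, apply (8) with the least such $k$. With (6), this shows that the phase is bad with probability at most $1/(2n)$.

Thus, with probability at least $1/2$, no phase is bad. Multiplying over the phases then gives $2^K\sqrt{Z_0/Z_o}\le M^n$. Since $Z_0=2Z_o$, it follows that $K\le n\log_2M$.

This holds for every starting time, and the walk is at $o$ at each mark. With $m=\lfloor n\log_2M\rfloor+1$, the strong Markov property gives $\mathbb P(K\ge jm)\le2^{-j}$. Hence $J\le2m/\nu$. ∎

**Lemma 7.** *Every $\varepsilon$-schedule satisfies $J\ge R\exp(-c\sqrt n\log n)$, where $c$ depends only on $\varepsilon$.*

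*Proof.* We find a range of resistances containing few buses, and bound from below the probability that the walk fails to cross it.

Put $Q=512n^3N$. The intervals $(RQ^{-j},RQ^{1-j})$, for $1\le j\le\lceil\sqrt n\rceil$, are disjoint. One of them, say $(r,Qr)$, therefore contains $R(o,x)$ for at most $\sqrt n$ buses $x$. Call these buses *intermediate*. Call a node *inner* if $R(o,x)\le r$, and let $\Omega$ be the set of nodes with $R(o,x)\ge Qr$. Then $o$ is inner and the ground lies in $\Omega$.

Make $\Omega$ absorbing, and attach a new absorbing node $z$ to $o$ by a constant resistance $r$. Both changes only stop the walk earlier. So

$$
J\ge r\,\mathbb P(\text{the walk ends at }z). \tag{9}
$$

Let $f$ be the nominal potential with $f_z=0$ and $f=1$ on $\Omega$ that is harmonic elsewhere. Then $0\le f\le1$, and

$$\rho:=1/\mathcal E(f)=R(z,\Omega)\ge Qr/n.$$

*A phase from an inner bus $v$.* Here $R(v,S_v)\le R(v,z)\le2r$. Thus $f_v\le\sqrt{2r/\rho}$ and $\tau_v\le2NC_vr$. For the walk stopped on $S_v$, (5) gives

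$$\mathbb Ef(X_{\tau_v})\le(1+\sqrt N)\sqrt{2n/Q}\le\frac1{8n}.$$

Call the phase *successful* if it ends at a node with $f\le1/2$. By Markov's inequality and (6), this has probability at least $1-1/(2n)$.

*A phase from an intermediate bus $v$ with $f_v\le3/4$.* Put $\eta=1/(4n)$, and split $S_v$ into

$$T=\{x\in S_v:f_x\le f_v+\eta\},\qquad S=S_v\setminus T\supseteq\Omega.$$

Call the phase *successful* if it ends in $T$.

For the nominal walk, $f(X_t)$ is a martingale. Its phase therefore ends at a node with $f\le f_v+\eta/2$ with probability at least $\eta/2$. Since $|T|\le n$, some $y\in T$ with $f_y\le f_v+\eta/2$ is its endpoint with probability at least $\eta/(2n)$.

Now turn the nodes of $T$ into ordinary buses of capacitance $C_v$, and absorb the walk on $S$. This changes nothing before the phase ends. At most $2n$ nodes lie outside $S$, and all have capacitance at most $C_v$. We have

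$$
\begin{aligned}
H_S(v,y)&\ge\tfrac\eta{2n}R(y,S),\\
R(y,S)&\ge\eta^2\rho/4,\\
R(v,S)&\le R(v,z)+R(z,\Omega)\le3n\rho.
\end{aligned}
$$

The first bound follows from (3). The second uses the test function $\max(f_v+\eta-f,0)$. The third uses $R(v,z)\le2Qr$.

Let $p(t)$ be the probability that the nominal walk is at $y$ in this modified network. Integrating its linear dynamics and using (3),

$$\int_0^\infty p\,dt=C_vH_S(v,y),$$

$$\int_0^\infty tp\,dt=C_v\sum_{x\notin S}H_S(v,x)C_xH_S(x,y)\le2nC_v^2R(v,S)R(y,S).$$

Every nonnegative $p$ satisfies $(\int p)^2\le2(\sup p)\int tp$. Therefore

$$\sup_tp(t)\ge\frac{H_S(v,y)^2}{4nR(v,S)R(y,S)}\ge\frac{\eta^4}{192n^4}\ge(4n)^{-8}.$$

By Proposition 8, the scheduled walk visits $y$ before $S$ with probability at least $(4n)^{-16/\kappa}$. On that event the phase is successful.

*Combining the phases.* As long as all phases succeed, each endpoint has $f\le1/2+\eta\sqrt n\le3/4$. The estimates above then continue to apply, and the walk must end at $z$. Each bus starts at most one phase. Treating the buses in order of capacitance, all phases succeed with probability at least

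$$\Big(1-\frac1{2n}\Big)^n(4n)^{-16\sqrt n/\kappa}\ge\tfrac12(4n)^{-16\sqrt n/\kappa}.$$

The claim follows from (9) and $r\ge RQ^{-\lceil\sqrt n\rceil}$. ∎

It remains to compare the scheduled walk with the nominal one. We use a quotient functional of a kind known from reaction–diffusion systems with unequal diffusion coefficients [16].

**Proposition 8.** *Start the nominal walk and an $\varepsilon$-scheduled walk at $v$, both absorbed on $S$. Let $p_i(t)$ and $q_i(t)$ be their probabilities of being at $i\notin S$. If $C_i\le C_v$, then*

$$p_i(t)^2\le q_i(t)^\kappa\qquad\text{and}\qquad q_i(t)^2\le p_i(t)^\kappa.$$

*In particular, (6) holds.*

*Proof.* Let $U$ and $V$ be the voltages of the two walks, in either order, with conductances $g^U_e$ and $g^V_e$. For $\delta>0$, put $\bar V=V+\delta$ at all nodes and define

$$\Psi=\sum_{i\notin S}C_iU_i^2\bar V_i^{-\kappa}.$$

Since $U$ vanishes on $S$, summation by parts writes $-\dot\Psi$ as a sum over lines. For $e=\{i,j\}$, set

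$$x=\bar V_j/\bar V_i,\quad a=U_i\bar V_i^{-\kappa/2},\quad b=U_j\bar V_j^{-\kappa/2},\quad \lambda=\kappa g_e^V/g_e^U\in[\kappa^2,1].$$

The contribution of $e$ is $g_e^U$ times

$$
[2+\lambda(x-1)]a^2+[2+\lambda(x^{-1}-1)]b^2-2(x^{\kappa/2}+x^{-\kappa/2})ab. \tag{10}
$$

Both square brackets are positive, and their product is

$$4+(2\lambda-\lambda^2)(x+x^{-1}-2)\ \ge\ 4+\kappa^2(x+x^{-1}-2)\ \ge\ (x^{\kappa/2}+x^{-\kappa/2})^2.$$

The last step uses $\cosh(\kappa s)-1\le\kappa^2(\cosh s-1)$ with $s=\log x$. Thus (10) is nonnegative, and $\Psi(t)\le\Psi(0)\le C_v^{\kappa-1}$. Keeping one term of $\Psi$ and letting $\delta\to0$ gives

$$(C_iU_i)^2\le(C_i/C_v)^{1-\kappa}(C_iV_i)^\kappa,$$

which proves both inequalities.

For (6), take $S=S_v$. The nominal expected duration of the phase is $\sum_{i\notin S}C_iH_S(v,i)\le nC_vR(v,S)$. Hence $p_i(\tau_v)\le n/N$, and so $q_i(\tau_v)\le(n/N)^{\kappa/2}=1/(4n^2)$. Summing over $i\notin S$ completes the proof. ∎
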